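# Changing the Update Order Beats Optimal Over-Relaxation on the Model Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous over-relaxation (AOR) is successive over-relaxation (SOR) in which the order of updating may change from sweep to sweep. For the five point Dirichlet problem on a square, no fixed order improves on Young's optimal SOR. We prove that changing orders do, and that the gain in the asymptotic rate of convergence is a factor tending to infinity as the mesh is refined. If \(h\) is the mesh width and \(\omega=2-ch\) with \(c>0\) fixed, periodic sequences of orders attain the rate \((c-o(1))h\), which is asymptotically the most that the determinant allows. All but a vanishing proportion of the sweeps can be red-black. The argument is an existence proof and does not estimate how fine the mesh must be. We also show that reducing the error by a fixed factor still takes at least of order \(1/h\) sweeps.

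**1. Introduction.** The classical theory of over-relaxation fixes an order of updating and then tunes the parameter \(\omega\). For the model problem this theory is complete. Young [11] found the best parameter for consistent orders, such as the lexical and red-black orders, and Varga [10] proved Young's conjecture that no other fixed order does better. Leland and Rollett [7] let the order change between sweeps and proved that the resulting algorithm, AOR, converges under the same conditions as SOR. For them the changes were imposed by a parallel machine, and they conjectured that on average AOR matches optimal red-black SOR.

This note asks whether Young's rate is still the limit when the changes of order are chosen. We show that on fine meshes it can be exceeded by any prescribed factor. The parameter remains constant, every node is relaxed exactly once per sweep, and the orders do not depend on the right hand side or the starting vector.

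**2. Algorithm and convergence theory.** Let \(\Omega=(0,\pi)^2\) carry a square mesh of width \(h=\pi/N\). The error \(\xi\) is a mesh function vanishing on the boundary, and relaxation of an interior node \(i\) is the replacement

\[
\xi_i\leftarrow(1-\omega)\xi_i+\frac{\omega}{4}\sum_{j\sim i}\xi_j ,\qquad 0<\omega<2. \tag{1}
\]

A *sweep* relaxes each interior node once, in some order, using the latest values. It has *at most four colours* if it relaxes in turn at most four sets, none containing two neighbours. Let \(\chi=(-1)^{j+k}\) at the node \((jh,kh)\). The *red-black* sweep \(M\) relaxes the red nodes (\(\chi=1\)) and then the black nodes (\(\chi=-1\)).

Let \(A\) be the five point matrix, with 4 on the diagonal. For mesh functions, norms and orthogonality refer to \(\langle\xi,\eta\rangle=\xi^TA\eta\). Then (1) is the map \(I-\omega\Pi_i\), where \(\Pi_i\) is the orthogonal projection on the \(i\)th coordinate vector. Every sweep is therefore a contraction, meaning that its norm is at most 1. The best rate available to AOR is

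\[
R_h(\omega)=\sup\Big\{-\frac1k\log\|M_k\cdots M_1\|\ :\ k\ge1,\ M_1,\dots,M_k\text{ sweeps}\Big\}. \tag{2}
\]

Any smaller rate is achieved by repeating a finite sequence periodically. Each relaxation has determinant \(1-\omega\), so Kahan's determinant argument [6] gives

\[
\|M_k\cdots M_1\|\ge|\omega-1|^k . \tag{3}
\]

By the theorems of Young and Varga, the least spectral radius of a single sweep, over all orders and all \(\omega\), is \((1-\sin h)/(1+\sin h)\). So the best rate for a fixed order is

\[
R_h^{\rm SOR}=(2+o(1))h. \tag{4}
\]

The strategy of our proof is as follows. On a fine mesh red-black SOR behaves like a damped wave equation, whose smoothest modes are overdamped and slow when \(\omega=2-ch\) with \(c>2\). Occasional irregular sweeps can add damping wherever and whenever we wish. We use this to focus waves near the boundary, and then to hold the resulting values in small discs while the rest of the error dies away. The held values can be adjusted so that the slow modes cancel.

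**Theorem 2.1.** *Fix \(c>0\) and let \(\omega=2-ch\). For the model problem, \(R_h(\omega)/h\to c\) as \(h\to0\). More precisely, for each \(0<c'<c\) there is a \(T\) such that, for all sufficiently small \(h\), some sequence of \(k\) sweeps with \(1\le k\le T/h\) satisfies*

\[
\|M_k\cdots M_1\|\le e^{-c'hk}. \tag{5}
\]

*These sweeps have at most four colours, and the proportion that are not red-black tends to zero with \(h\).*

**Proof** By (3), \(\limsup R_h(\omega)/h\le c\), so it suffices to construct the sweeps. Put \(\tau=\sqrt2\,h\) and \(a=c/\sqrt2\), so that \(\omega=2-a\tau\). One sweep will correspond to a time step \(\tau\).

Let \(H=H_0^1(\Omega)\times L^2(\Omega)\), with \(\|(u,p)\|^2=\int|\nabla u|^2+p^2\). For bounded measurable \(\beta(x)\ge0\), let \(S_\beta(t)\) be the solution operator on \(H\) of

\[
u_t=p,\qquad p_t=\Delta u-2\beta p. \tag{6}
\]

For measurable \(0\le\theta(x)\le1\), let \(K_\theta(u,p)=(u,\theta p)\). All these operators are contractions.

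The *modes* are the functions \(\phi=\sin\nu_1x_1\,\sin\nu_2x_2\), with \(\nu_1,\nu_2\) positive integers and eigenvalue \(\lambda=\nu_1^2+\nu_2^2\). List them as \(\phi_1,\phi_2,\dots\) in order of increasing \(\lambda\). Let \(V\) be the span of those with \(\lambda\le\Lambda_0=\max(2,5a^2)\), and let \(Y=V\times V\).

A *test pair* is a pair \(w=(u,p)\) of functions in \(C^\infty(\overline\Omega)\) vanishing on the boundary. It determines the mesh function

\[
Jw=u-\frac{\tau}{4}\chi p .
\]

At the nodes we have \(Au=-h^2\Delta u+O(h^4)\) and \(A(\chi p)=8\chi p+O(h^2)\). Taking Riemann sums gives

\[
\langle Jw,Jw'\rangle\to\langle w,w'\rangle\qquad(h\to0). \tag{7}
\]

For \(z\in H\), write \(\xi_h\rightharpoonup z\) if \(\|\xi_h\|\) is bounded and \(\langle\xi_h,Jw\rangle\to\langle z,w\rangle\) for every test pair \(w\). By (7) and density, it suffices to check the countably many pairs \((\phi_j,0)\) and \((0,\phi_j)\). The convergence of Gram matrices in (7) also gives the following fact.

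(\(*\)) If \(\xi_h\rightharpoonup z\) and \(Y'\) is a finite dimensional space of test pairs, the projection of \(\xi_h\) on \(JY'\) is \(Jz_h\), where \(z_h\in Y'\) tends to the projection of \(z\) on \(Y'\).

Call an operator \(W\) on \(H\) *attainable in time \(T\)* if, for every finite collection of sequences \(\xi_h^j\rightharpoonup z^j\), there are products \(W_h\) of \(k_h\) sweeps such that

\[
\limsup\tau k_h\le T,\qquad W_h\xi_h^j\rightharpoonup Wz^j\quad\text{for each }j.
\]

We also require that the sweeps have at most four colours and that all but \(o(1/h)\) of them be red-black. The products \(W_h\) may depend on the collection.

A product of attainable operators is attainable, and the times add. A strong limit of operators attainable in time \(T\) is attainable in time \(T\). This follows by a diagonal argument, since sweeps are contractions and only countably many test pairs need be checked.

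**Lemma 1.** *If \(\tau k_h\to t\) and \(\xi_h\rightharpoonup z\), then \(M^{k_h}\xi_h\rightharpoonup S_a(t)z\). For small \(h\), the orthogonal projection \(\Pi\) on \(JY\) commutes with \(M\), and*

\[
\|M^k(I-\Pi)\|\le2(\omega-1)^k\qquad\text{for all }k. \tag{8}
\]

Proof The modes with \(\nu_1,\nu_2<N\) form an orthogonal basis of eigenvectors of \(I-A/4\), with eigenvalues \(\mu=(\cos\nu_1h+\cos\nu_2h)/2\). Multiplication by \(\chi\) permutes them and reverses the sign of \(\mu\). So the mesh functions split orthogonally into the eigenspace \(\mu=0\), on which \(M=(1-\omega)I\), and the planes \({\rm span}(\phi,\chi\phi)\) with \(\mu>0\).

A vector in such a plane equals \(r\phi\) at red nodes and \(b\phi\) at black nodes. Its squared norm is proportional to \(E=r^2-2\mu rb+b^2\). With \(q=\omega-1\), the sweep acts by

\[
r'=\omega\mu b-qr,\qquad b'=\omega\mu r'-qb. \tag{9}
\]

Thus \(M\) preserves the splitting. It commutes with \(\Pi\) because, for small \(h\), the space \(JY\) is a sum of these planes.

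For a fixed mode, \(\mu=1-\lambda\tau^2/8+O(\tau^4)\). The vector \(J(u\phi,p\phi)\), with \(u,p\) scalars, has \(r=u-\tau p/4\) and \(b=u+\tau p/4\). In these variables (9) reads

\[
u'=u+\tau p+O(\tau^2),\qquad p'=p-\tau(\lambda u+2ap)+O(\tau^2).
\]

The \(k_h\)th power of this \(2\times2\) matrix tends to the matrix of \(S_a(t)\) on the mode. With (\(*\)), this proves the first assertion.

For (8), put

\[
F(b,r)=b^2-\omega\mu br+qr^2=\frac\omega2E+\Big(1-\frac\omega2\Big)(b^2-r^2).
\]

By (9), \(F(b',r')=qF(r',b)=q^2F(b,r)\). Also

\[
E=\tfrac12(1-\mu)(b+r)^2+\tfrac12(1+\mu)(b-r)^2\ge\sqrt{1-\mu^2}\,|b^2-r^2|.
\]

Since \(\mu\) decreases in \(\nu_1\) and \(\nu_2\), the planes orthogonal to \(JY\) satisfy \(1-\mu^2\ge(1+o(1))\Lambda_0\tau^2/4\) uniformly. For small \(h\) this gives \(\sqrt{1-\mu^2}\ge2(2-\omega)/\omega\), and hence \(|2F/\omega-E|\le E/2\). So \(k\) sweeps multiply \(E\) by at most \(3q^{2k}\). \(\square\)

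We next show that a change of order can supply extra damping.

**Lemma 2.** *Every \(K_\theta\) is attainable in time 0. If \(\beta\ge a\) is bounded and measurable, \(S_\beta(t)\) is attainable in time \(t\).*

Proof Take \(\psi\in C_c^\infty(\Omega)\) with \(0\le\psi\le1\). A *domino* is a set of two horizontally adjacent points of \(h\mathbb Z^2\). Two dominoes *interfere* if they share a point or contain adjacent points, so each interferes with ten others.

Give the dominoes independent uniform labels in \([0,1]\). If the label of \(d\) exceeds those of the ten that interfere with it, select \(d\) with probability \(\psi_d\), the value of \(\psi\) at its midpoint. Order the two nodes of each selected domino by a fair coin. All these choices use independent randomness. Then \(d\) is selected with probability \(\psi_d/11\), selected dominoes do not interfere, and for small \(h\) they consist of interior nodes. Now perform two sweeps:

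- the first nodes of the selected dominoes, their second nodes, the remaining red nodes, the remaining black nodes;
- the remaining black nodes, the remaining red nodes, the first nodes, the second nodes.

Each of the eight groups acts as \(I\) minus \(\omega\) times an orthogonal projection. Replacing \(\omega\) by 2 therefore changes the product by at most \(8a\tau\) in norm, and it suffices to study the product \(U\) at \(\omega=2\).

The eight factors are then reflections, and the middle four cancel. Let \(\Pi_d\) be the projection on the plane spanned by the two coordinate vectors of \(d\). The planes of the selected dominoes are mutually orthogonal, and \(U\) is the identity on their common orthogonal complement. On each of them \(U\) is a rotation through \(\pm4\vartheta\), where \(\cos\vartheta=1/4\) and the coin determines the sign. Since \(\cos4\vartheta=17/32\),

\[
\mathbb EU=I-\frac{15}{32}\cdot\frac1{11}\sum_d\psi_d\Pi_d . \tag{10}
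\]

For a test pair \(w=(u,p)\) we have \(AJw=-2\tau\chi p+O(h^2)\). The Gram matrix of a domino has eigenvector \((1,-1)\) with eigenvalue 5, so

\[
\Pi_dJw=-\tfrac25\tau\chi p+O(h^2)\quad\text{at the two nodes of }d. \tag{11}
\]

Each node lies in two dominoes, and a mesh function with values \(O(h^2)\) has norm \(O(h)\). Hence \(\sum_d\psi_d\Pi_dJw=\frac{16}5J(0,\psi p)+O(h)\) in norm, and (10) gives

\[
(\mathbb EU)Jw=JK_\theta w+O(h),\qquad\theta=1-\tfrac3{22}\psi .
\]

Both \(\mathbb EU\) and \(K_\theta\) are self-adjoint. So if \(\xi_h\rightharpoonup z\), then \(\mathbb E\langle U\xi_h,Jw\rangle\to\langle K_\theta z,w\rangle\).

To bound the variance, write \(\langle(U-I)\xi_h,Jw\rangle\) as a sum over dominoes. By (11), the term for \(d\) is \(O(h)\|\Pi_d\xi_h\|\). It is independent of each of the other terms, with a bounded number of exceptions. The dominoes can be divided into eleven classes without interference inside a class, so \(\sum_d\|\Pi_d\xi_h\|^2\le11\|\xi_h\|^2\). The variance is therefore \(O(h^2)\).

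Now let finitely many sequences \(\xi_h^j\rightharpoonup z^j\) be given, and let \(w_1,w_2,\dots\) be the countable family of test pairs above. The expectation of

\[
\sum_j\sum_n2^{-n}\min\big(1,\,|\langle U\xi_h^j,Jw_n\rangle-\langle K_\theta z^j,w_n\rangle|\big)
\]

tends to zero. For each \(h\), choose an outcome at which this sum does not exceed its expectation. This attains \(K_\theta\) with two sweeps.

If \(0\le g\in C_c^\infty(\Omega)\), then \(e^{-g/n}\) has the form \(1-3\psi/22\) for large \(n\). Taking the \(n\)th power, \(K_{\exp(-g)}\) is attainable in time 0. Every measurable \(0\le\theta\le1\) is an almost everywhere limit of such functions \(e^{-g}\), and the first assertion follows by taking a strong limit.

Finally, the generator of \(S_\beta\) is that of \(S_a\) plus the bounded dissipative operator \((u,p)\mapsto(0,-2(\beta-a)p)\). Trotter's product formula [9] gives the strong limit

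\[
S_\beta(t)=\lim_{n\to\infty}\big(K_{\exp(-2(\beta-a)t/n)}\,S_a(t/n)\big)^n,
\]

and each product on the right is attainable in time \(t\). \(\square\)

The next four lemmas concern only the continuous problem. Let \(D\) be a finite union of disjoint closed discs in \(\Omega\). For \(u\in H_0^1\), let \(Q_Du\in H_0^1\) be the function which equals \(u\) on \(D\) and is harmonic elsewhere. For the inner product \(\langle u,v\rangle=\int\nabla u\cdot\nabla v\), this is the orthogonal projection whose kernel consists of the functions vanishing on \(D\).

**Lemma 3.** *Given finitely many \((u^j,p^j)\in H\), there are attainable contractions \(F_n\), each with second component zero, such that \(F_n(u^j,p^j)\to(Q_Du^j,0)\) weakly for each \(j\).*

Proof Solve (6) with \(\beta=a+n^2\mathbf 1_D\) from each of the given initial values. The energy identity gives \(4\int_0^\infty\!\int_\Omega\beta p^2\le\|(u^j,p^j)\|^2\). Since \(\beta\ge a\), there is an integer \(0\le t_n<n\) such that all these solutions satisfy

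\[
\int_{t_n}^{t_n+1}\!\!\int_\Omega p^2=O(1/n). \tag{12}
\]

Put \(F_n=K_0S_\beta(t_n)\). By the energy bound and the Cauchy–Schwarz inequality, \(\|u(t_n)-u(0)\|_{L^2(D)}^2=O(1/n)\).

Take \(v\in C_c^\infty(\Omega\setminus D)\), and take \(\zeta\in C_c^\infty(0,1)\) with integral 1. By (6) and (12),

\[
\int_0^1\zeta(s)\int_\Omega u(t_n+s)\Delta v\,dx\,ds=\int_0^1(2a\zeta-\zeta')(s)\int_\Omega p(t_n+s)v\,dx\,ds\to0 .
\]

Also by (12), \(u(t_n+s)-u(t_n)\to0\) in \(L^2\), uniformly for \(0\le s\le1\). So every weak limit point of the bounded sequence \(u(t_n)\) in \(H_0^1\) is harmonic off \(D\) and equals \(u(0)\) on \(D\). \(\square\)

**Lemma 4.** *Let \(D\) consist of the discs of radius \(\delta\) about distinct points \(y^1,\dots,y^n\in\Omega\). There are numbers \(\kappa=\kappa(\delta)>0\) such that, for Lipschitz \(u,v\in H_0^1\),*

\[
\kappa^{-1}\langle Q_Du,v\rangle\to\sum_lu(y^l)v(y^l)\qquad(\delta\to0).
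\]

Proof Fix \(\delta_0\) so that the closed discs of radius \(\delta_0\) about the points are disjoint and lie in \(\Omega\), and put \(\kappa=2\pi/\log(\delta_0/\delta)\). Let \(g_l\) equal 1 for \(|x-y^l|\le\delta\), vanish for \(|x-y^l|\ge\delta_0\), and be harmonic between. The \(g_l\) are orthogonal and \(\|g_l\|^2=\kappa\).

If \(g\in H_0^1\) vanishes on \(D\), Green's formula shows that \(\langle g_l,g\rangle\) is \(-\kappa\) times the mean of \(g\) on the circle \(|x-y^l|=\delta_0\). This is \(O(\kappa)\|g\|\), so \(\|g_l-Q_Dg_l\|=O(\kappa)\).

On \(D\), the function \(u-\sum_lu(y^l)g_l\) agrees with a function of norm \(O(\delta)\), obtained by cutting off each \(u-u(y^l)\) between the radii \(\delta\) and \(2\delta\). Hence \(Q_Du=\sum_lu(y^l)g_l+O(\kappa)\) in norm, and likewise for \(v\). It follows that

\[
\langle Q_Du,v\rangle=\langle Q_Du,Q_Dv\rangle=\kappa\sum_lu(y^l)v(y^l)+O(\kappa^{3/2}).\quad\square
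\]

We now arrange to control the values held in the discs. Say that \(nm+1\) real \(n\times m\) matrices *surround zero* if zero is an interior point of their convex hull. This property survives small perturbations and invertible linear maps. For \(t>0\) and \(f\in C_c^\infty(\Omega)\) with \(|f|\le\frac12\), define the attainable contraction

\[
W_f=S_a(t)\,K_{\frac12+f}\,S_a(t)\,K_0 , \tag{13}
\]

and let \(u_j^f\) be the first component of \(W_f(\phi_j,0)\). Notice that \(W_f\) is an affine function of \(f\).

**Lemma 5.** *For any \(m,n\ge1\) there are a time \(t>0\), points \(y^1,\dots,y^n\in\Omega\) with \(\det[\phi_k(y^l)]_{k,l\le n}\ne0\), and \(nm+1\) choices of \(f\) whose matrices \([u_j^f(y^l)]_{l\le n,\,j\le m}\) surround zero. The functions \(u_j^f\) are smooth on \(\overline\Omega\).*

Proof The second component of \(S_a(t)(\phi_j,0)\) is \(\gamma_j\phi_j\), where \(\gamma_j=-\lambda_jt+O(t^2)\). Choose \(t<\pi/(2n+2)\) so small that \(\gamma_j\ne0\) for \(j\le m\). The half discs \(B_l=\{x\in\Omega:|x-x^l|<t\}\) about the boundary points \(x^l=(l\pi/(n+1),0)\) have disjoint closures. We take \(f=\sum_lf_l\), with \(f_l\in C_c^\infty(B_l)\) and \(|f_l|\le\frac12\).

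The difference \(u_j^f-u_j^0\) is the solution at time \(t\) of (6), with \(\beta=a\) and initial value \((0,\gamma_jf\phi_j)\). Extend this initial value to the plane so that it is odd and \(2\pi\)-periodic in each variable. The extension is smooth. By the classical formula for the damped wave equation in two dimensions [3], the solution is the convolution of the extended \(\gamma_jf\phi_j\) with the kernel

\[
G(\sigma)=e^{-at}\,\frac{\cosh a\sigma}{2\pi\sigma},\qquad\sigma=\sqrt{t^2-|x|^2},\quad|x|<t.
\]

In particular \(u_j^f\) is smooth. As \(f\) vanishes near the circle \(|x-x^l|=t\), we may integrate by parts to obtain

\[
\partial_2u_j^f(x^l)=\partial_2u_j^0(x^l)+\gamma_j\int_{B_l}\Gamma_l\,f_l\,\phi_j\,dx,\qquad\Gamma_l(x)=\frac{2x_2G'(\sigma)}{\sigma}, \tag{14}
\]

where now \(\sigma=\sqrt{t^2-|x-x^l|^2}\). Near any point of the open semicircular arc bounding \(B_l\), the weight \(|\Gamma_l|\) grows like the distance to the arc to the power \(-3/2\). It is therefore not integrable there.

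We claim that the vectors \(\big(\int\Gamma_lf_l\phi_j\big)_{j\le m}\) fill \(\mathbb R^m\). They form a convex set, so otherwise they lie in a half space. Then some nonzero combination \(\phi\) of \(\phi_1,\dots,\phi_m\) satisfies

\[
\tfrac12\int_{B_l}|\Gamma_l\phi|=\sup_{f_l}\int_{B_l}\Gamma_lf_l\phi<\infty,
\]

and so \(\phi\) vanishes on the arc.

But \(\phi\) is a trigonometric polynomial. Identify a frequency \((\nu_1,\nu_2)\) with \(\nu=\nu_1+i\nu_2\), and write the points of the circle as \(x^l+t\zeta\) with \(\zeta\) complex and \(|\zeta|=1\). On the circle \(\phi\) is a finite sum

\[
\sum_\nu c_\nu\exp\Big(\frac{it}{2}\big(\bar\nu\zeta+\nu/\zeta\big)\Big),\qquad c_\nu\ne0 .
\]

This is holomorphic for \(\zeta\ne0\), so it must vanish identically. Yet if \(\zeta\to\infty\) along a ray on which the numbers \({\rm Re}(i\bar\nu\zeta)\) are distinct, one term dominates the others. This contradiction proves the claim.

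The \(f_l\) may be chosen independently, so by (14) the matrix \([\partial_2u_j^f(x^l)]\) can be prescribed arbitrarily. Choose \(nm+1\) functions \(f\) for which these matrices surround zero. Since \(u_j^f\) is smooth and vanishes on the boundary, \(u_j^f(y)/y_2\to\partial_2u_j^f(x^l)\) as \(y\to x^l\) in \(\Omega\). So the matrices \([u_j^f(y^l)]\) surround zero whenever each \(y^l\in\Omega\) is close enough to \(x^l\). Finally, \(\det[\phi_k(y^l)]\) is real analytic in the points, and it is not identically zero because the modes are independent. We may therefore choose the points so that it does not vanish. \(\square\)

**Lemma 6.** *For every constant \(\beta\ge\sqrt{\Lambda_0}/2\) there is a \(T_0\) with the following property. For each \(s\ge0\), some contraction \(Z\) attainable in time \(T_0+s\) satisfies*

\[
\|Zw\|\le2e^{-\beta s}\|w\|\qquad(w\in Y).
\]

Proof Apply Lemma 5 with \(m=\dim V\) and with \(n\) the number of modes having \(\lambda\le4\beta^2\). After multiplication by the invertible matrix \([\phi_k(y^l)]\), the matrices \(\big[\sum_l\phi_k(y^l)u_j^f(y^l)\big]\) surround zero. By Lemma 4, so do the matrices \([\langle Q_Du_j^f,\phi_k\rangle]\) for some small \(\delta\). Apply Lemma 3 to the finitely many vectors \(W_f(\phi_j,0)\). It gives an attainable contraction \(F\), with second component zero, for which the matrices

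\[
\big[\langle FW_f(\phi_j,0),(\phi_k,0)\rangle\big]_{k\le n,\,j\le m} \tag{15}
\]

surround zero. Since (15) is affine in \(f\), it vanishes for some convex combination \(f^*\) of the chosen functions.

Put \(W=FW_{f^*}\), which is attainable in some finite time \(T_0\). By (13), \(W(0,p)=0\) for all \(p\). Hence \(WY\) involves only modes with \(\lambda>4\beta^2\).

For the scalar amplitudes of such a mode, (6) shows that \(\lambda u^2+2\beta up+p^2\) decays exactly like \(e^{-2\beta s}\). This quantity lies between \(\frac12\) and \(\frac32\) times \(\lambda u^2+p^2\). As \(\beta\ge a\), Lemma 2 allows us to take \(Z=S_\beta(s)W\). \(\square\)

We now return to the mesh, where we must pass from weak limits to an estimate in norm. Fix an integer \(n\ge1\). Let \(\beta=\max(n^2a,\sqrt{\Lambda_0}/2)\), and take \(T_0\) from Lemma 6. Choose \(t\) so large that \(\epsilon=2e^{-at}<1\), and take \(Z\) from Lemma 6 with \(s=t/n\). Then \(\|Zw\|\le\epsilon^n\|w\|\) on \(Y\). Put \(L=M^{\lceil t/\tau\rceil}\). By (8), for small \(h\),

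\[
\|L(I-\Pi)\|\le\epsilon. \tag{16}
\]

Choose products of sweeps \(Z_1,\dots,Z_n\) in turn, suppressing their dependence on \(h\). To choose \(Z_j\), apply the attainability of \(Z\) to the sequences \(Jw\) and \(LZ_{j-1}\cdots LZ_iJw\), where \(i<j\) and \(w\) runs through a basis of \(Y\). These sequences have limits by induction and Lemma 1. Thus for \(i\le j\) and \(w\in Y\),

\[
Z_jL\cdots LZ_iJw\rightharpoonup(ZS_a(t))^{j-i}Zw .
\]

The limit has norm at most \(\epsilon^n\|w\|\), and \(Y\) is finite dimensional. So (7) and (\(*\)) give

\[
\limsup_{h\to0}\|\Pi Z_jL\cdots LZ_i\Pi\|\le\epsilon^n. \tag{17}
\]

The required product is

\[
X_h=LZ_nL\cdots LZ_1L .
\]

Write each of its \(n+1\) factors \(L\) as \(L\Pi+L(I-\Pi)\) and expand. Group the terms by the first and last positions at which \(L\Pi\) occurs, so that the factors between those positions recombine to \(L\). Counting the term with no \(L\Pi\), there are fewer than \((n+2)^2\) groups.

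If \(L\Pi\) occurs at most once, the norm is at most \(\epsilon^n\) by (16). Otherwise, since \(L\) commutes with \(\Pi\), the group contains a factor of the form in (17), and its other factors are contractions. So for small \(h\), the product \(X_h\) and its number of sweeps \(k_h\) satisfy

\[
\|X_h\|\le(n+2)^2\,2^ne^{-nat},\qquad(n+1)t\le\tau k_h\le(n+2)t+nT_0+1 .
\]

When \(t\) is large it follows that

\[
-\frac{\log\|X_h\|}{hk_h}\ge\sqrt2\ \frac{nat-\log\big((n+2)^22^n\big)}{(n+2)t+nT_0+1}. \tag{18}
\]

Since \(T_0\) does not depend on \(t\), the right side tends to \(cn/(n+2)\) as \(t\to\infty\). Choose \(n\) and then \(t\) so that it exceeds \(c'\). This proves (5). By construction the sweeps have at most four colours and only \(o(1/h)\) of them are not red-black, while \(k_h\) is of exact order \(1/h\). \(\square\)

**Corollary 2.2.** *For the model problem there are parameters \(\omega_h\in(1,2)\) and periodic sequences of orders whose asymptotic rate of convergence, divided by that of optimal SOR, tends to infinity as \(h\to0\).*

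This follows from (4), because \(c\) in Theorem 2.1 is arbitrary.

Earlier work on changing orders addresses different questions. The conjecture of Leland and Rollett [7] concerns the average over random orders, and Theorem 2.1 does not decide it. Oswald and Zhou [8] proved that random reordering improves the worst case bounds for SOR on general positive semi-definite systems. For the model problem their bounds give a rate of order \(h^2\).

Several ideas in the proof come from elsewhere. The analogy between SOR and a damped wave equation is due to Garabedian [4]. Ghisi, Gobbino and Haraux [5] obtained every exponential decay rate with damping that depends only on time, and Castro and Cox [2] obtained arbitrarily fast decay in one dimension with damping that depends only on position. Those results do not apply here, since our damping can never fall below \(a\), which exceeds the critical damping of the first mode when \(c>2\). The quantity \(e^{-R_h(\omega)}\) is the lower spectral radius of the set of sweeps. Bochi and Morris [1] used the insertion of products that turn slow directions into fast ones to bring lower spectral radii down to determinant bounds, for perturbed sets of matrices. The focusing of circular waves and the capacity of small discs are classical.

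**3. Parallel implementation.** The sweeps of Theorem 2.1 use the same arithmetic as SOR. Nodes of one colour can be relaxed concurrently, so each sweep takes at most four parallel steps, and all but a vanishing proportion take two. Corollary 2.2 therefore also holds when rates are measured per parallel step and compared with red-black SOR.

The sequence of orders depends only on \(h\), \(c\) and \(c'\). However, it comes from several limiting arguments and a probabilistic choice. We have no explicit bound for the period constant \(T\) or for how small \(h\) must be, and we do not propose the construction as a practical solver.

**4. Performance at a fixed tolerance.** A large gain necessarily requires a small tolerance. For \(0<\epsilon<1\), let \(k_h(\epsilon)\) be the least \(k\) such that, for some constant \(\omega\in(0,2)\), some product of \(k\) sweeps has norm at most \(\epsilon\). With a fixed order, (4) shows that at least \((\frac12+o(1))h^{-1}\log(1/\epsilon)\) sweeps are needed.

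**Theorem 4.1.** *For the model problem and every \(0<\epsilon<1\),*

\[
\liminf_{h\to0}hk_h(\epsilon)\ge(1-\epsilon)\sqrt{\log(1/\epsilon)}.
\]

*On the other hand,*

\[
\limsup_{h\to0}hk_h(\epsilon)=o\big(\log(1/\epsilon)\big)\qquad(\epsilon\to0).
\]

**Proof** Repeating the sequence in (5) gives \(hk_h(\epsilon)\le\log(1/\epsilon)/c'+T\) for small \(h\). Since \(c'\) can be arbitrarily large and \(T\) does not depend on \(\epsilon\), the second assertion follows.

For the first, let \(|\cdot|\) be the Euclidean norm. Apply an optimal sequence of \(k=k_h(\epsilon)\) sweeps to \(\xi=\phi_1/|\phi_1|\). Here \(\|\xi\|^2=4(1-\cos h)\le2h^2\) is the least eigenvalue of \(A\), so the final error has Euclidean norm at most \(\epsilon\). Let \(s_j\) be the change made by the \(j\)th sweep. By Ostrowski's identity, as used in [7], that sweep lowers the squared \(A\) norm by \(4(2/\omega-1)|s_j|^2\). Hence

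\[
(1-\epsilon)^2\le\Big(\sum_j|s_j|\Big)^2\le k\sum_j|s_j|^2\le\frac{kh^2}{2-\omega}. \tag{19}
\]

We need only consider sequences of meshes on which \(hk\) is bounded. On these, (19) gives \(2-\omega=O(h)\), and then (3) gives \(k(2-\omega)\ge(1-o(1))\log(1/\epsilon)\). Multiplying (19) by \(k(2-\omega)\) completes the proof. \(\square\)

The true dependence on \(\epsilon\) between these two bounds remains open, as does the growth in \(1/h\) of the ratio in Corollary 2.2.
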